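# Minimax Cost Estimation for PAC-Bayesian Treatment Rules

Claude

*Autonomous unpublished manuscript*

**Abstract.** We ask how accurately the population cost of a budget-penalized treatment rule can be estimated from the sample on which it was fitted. For a Gibbs rule with inverse temperature of order $\beta\sqrt n$, the in-sample cost has error of order $\beta/\sqrt n$. We show that at one given sample size no estimator does better in the worst case. We then construct a bootstrap correction whose error, averaged over sample sizes within a factor of two, is of order $\sqrt{\beta/n}$ for every model family, prior and bounded population. The bound is non-asymptotic and its order is minimax optimal. No such improvement is possible for the empirical welfare maximizer. Over $M$ candidate rules, its cost can be estimated only to order $(\log M)^{1/2}/\sqrt n$, against $(\log M)^{1/4}/\sqrt n$ for a Gibbs rule with a regret bound of the same order.

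## 1 Introduction

A policy maker with a budget needs to know what a fitted treatment rule will cost. Pellatt (2022) proposes Gibbs rules, which weight candidate rules exponentially by empirical welfare minus $u$ times empirical cost. The policy maker fits such a rule at several prices $u$ and compares their estimated costs.

Those estimates are subject to a winner's curse. Let $\beta$ be the inverse temperature in standard-error units. Pellatt's Theorem 4.1(b) bounds the error of the in-sample cost by a multiple of $\beta/\sqrt n$, apart from logarithmic terms. For his linear rules with $q$ features, $\beta=\sqrt q/2$.

Does the same sample contain a better estimate? Two features distinguish this question from bounding a generalization gap. The target is the random cost of the rule actually fitted, so removing the average bias is not enough. Also, cost is not what the rule optimizes. The criterion can be nearly indifferent between rules whose costs differ widely.

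The answer depends on whether the rule is a Gibbs rule, and on whether the worst-case population may be tuned to the exact sample size. The table gives the order of $\sqrt n$ times the minimax root mean squared error, for the least favorable model family and large $N$.

| Fitted rule | One given $n$ | Averaged over $N\le n\le 2N$ |
|---|---|---|
| Gibbs rule | $\beta$ | $\beta^{1/2}$ |
| Gibbs rule over $M$ rules, $\beta^2=\log M$ | $(\log M)^{1/2}$ | $(\log M)^{1/4}$ |
| Empirical welfare maximizer over $M$ rules | $(\log M)^{1/2}$ | $(\log M)^{1/2}$ |

The last column describes a study whose final enrollment is uncertain. Its upper bounds also apply, for each population, to all but a small fraction of sample sizes.

We make three contributions. First, we give an explicit estimator attaining the improved rate. It uses no held-out data, leaves the rule unchanged, and needs no margin or complexity condition. Second, we find the minimax order for every degree of uncertainty about the sample size, and show that the usual covariance correction misses it. Third, we show that the improvement is unavailable for empirical welfare maximization (EWM). This gives a reason to prefer Gibbs rules that regret bounds do not reveal.

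Section 2 reviews earlier work. Section 3 introduces the setting and the estimator, and Section 4 states the main results. Section 5 comments on computation and Section 6 concludes. Proofs are in the Appendix.

## 2 Related Literature

EWM is studied by Kitagawa and Tetenov (2018) and, with estimated costs, by Sun (2021). The closest result to ours is the cost bound of Pellatt (2022), which adapts Lever et al. (2010). Information and stability arguments (Russo and Zou, 2016; Bousquet et al., 2020) give the same order $\beta/\sqrt n$, up to logarithms. Zrnic and Jordan (2023) use stability to widen intervals. These results concern the uncorrected estimate.

Minimax estimation after selection goes back at least to Sackrowitz and Samuel-Cahn (1986). Andrews et al. (2024) develop inference on winners, including for outcomes other than the selection criterion. Zrnic and Fithian (2024) give intervals that adapt to the competition a winner faces. Bakshi et al. (2026) obtain conditional inference under exponential weighting, and Berman et al. (2026) compare bootstrap and other corrections.

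Covariance corrections derive from Stein (1981). Versions for posteriors and optimized policies appear in Watanabe (2010) and Gupta et al. (2024). Nachum et al. (2025) study the limits of cross-validation. We know of no result in these literatures that improves the order $\beta/\sqrt n$ for arbitrary model families, or that separates Gibbs rules from EWM in this respect. Sample splitting attains order $1/\sqrt n$, but for a different rule, fitted to part of the data.

Several of our ingredients are borrowed. The inner step of the estimator is a Gaussian form of the two-stage conditionally unbiased estimator of Cohen and Sackrowitz (1989); see also Tian and Taylor (2018). Log-concavity of selection probabilities is exploited by Panigrahi and Taylor (2023). Our two perturbations resemble one step of the proximal sampler of Lee et al. (2021). Averaging the curvature of a convex free energy over a parameter is a standard device for spin glasses (Ghirlanda and Guerra, 1998). Our Gaussian approximation uses Lindeberg's method, as in Chatterjee (2006), and the lower bounds are assembled from random energy models (Derrida, 1981).

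## 3 Setup and Assumptions

We write $a\lesssim b$ when $a$ is at most a universal constant times $b$.

### 3.1 Statistical Setting and the Cost Estimation Problem

The data are $(Y_i,C_i,D_i,X_i)$, $i\le n$: an outcome, a cost, a binary treatment and covariates.

**Assumption 3.1.**

(i) The observations are i.i.d. from a population $Q$. Potential outcomes and costs are independent of $D$ given $X$.

(ii) $|Y|\le M_y/2$ and $|C|\le M_c/2$. The propensity score $e(x)$ is known and lies in $[\kappa,1-\kappa]$, where $0<\kappa\le1/2$.

(iii) The model family $\mathcal F_\Theta$ consists of rules $f_\theta:\mathcal X\to\{0,1\}$, jointly measurable in $(\theta,x)$. The prior $\pi$ on $\Theta$ does not depend on the data.

Define the scores
$$\delta_{y,i}=\frac{Y_iD_i}{e(X_i)}-\frac{Y_i(1-D_i)}{1-e(X_i)},\qquad \delta_{c,i}=\frac{C_iD_i}{e(X_i)}-\frac{C_i(1-D_i)}{1-e(X_i)}.$$
A rule $f:\mathcal X\to[0,1]$ has population cost $K(f)=E[\delta_cf(X)]$. Fix a price $u\ge0$ and call $\delta_s=\delta_y-u\delta_c$ the net score. Then
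$$|\delta_s|\le L_s:=\frac{M_y+uM_c}{2\kappa},\qquad |\delta_c|\le L_c:=\frac{M_c}{2\kappa}.$$

Put $s_i(\theta)=\delta_{s,i}f_\theta(X_i)$ and $k_i(\theta)=\delta_{c,i}f_\theta(X_i)$. Their sample means are $S_n(\theta)$ and $K_n(\theta)$, and their expectations are $S(\theta)$ and $K(\theta)$. The Gibbs posterior and Gibbs rule are
$$\hat\rho_n(d\theta)\propto e^{\lambda S_n(\theta)}\pi(d\theta),\qquad \hat f_n^{\,G}(x)=\int f_\theta(x)\,\hat\rho_n(d\theta).$$
For finite $\Theta$, the EWM rule $\hat f_n^{\,E}$ is any $f_\theta$ that maximizes $S_n$.

Let $N$ be the planned sample size. For $\eta\in[0,1]$, let $\mathcal N$ be the set of integers in $[N,(1+\eta)N]$. We hold $\lambda$ fixed over $\mathcal N$ and write
$$\lambda=\beta\sqrt N/L_s,\qquad\beta\ge1 .$$
Using $N$ in place of $n$ changes the remainder terms of Pellatt's oracle inequality (his Theorem 4.2(b)) by a factor of at most $\sqrt2$.

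**Definition 3.1.** The risk of estimators $\tilde B=(\tilde B_n)$ for the costs of fitted rules $\hat f=(\hat f_n)$ is
$$\mathcal R(\tilde B,\hat f;Q)=\frac1{|\mathcal N|}\sum_{n\in\mathcal N}\frac n{L_c^2}\,E\big(\tilde B_n-K(\hat f_n)\big)^2 .$$

The case $\eta=0$ is the usual risk at a single sample size.

### 3.2 The Corrected Cost Estimator

For $\xi\in\mathbb R^n$ define
$$S_n^\xi(\theta)=S_n(\theta)+\frac1n\sum_{i=1}^n\xi_i\{s_i(\theta)-S_n(\theta)\},\qquad r^\xi(\theta)=\frac{e^{\lambda S_n^\xi(\theta)}}{\int e^{\lambda S_n^\xi}\,d\pi}.$$
Define $K_n^\xi$ from the $k_i$ in the same way as $S_n^\xi$.

**Definition 3.2.** Let $0<h\le1/2$ and $\bar h=h/(1-h)$. Let $\xi,\zeta$ be independent $N(0,I_n)$ vectors and put $r=r^{\sqrt{\bar h}\xi+\sqrt h\zeta}$. With the data held fixed, set
$$\hat K_h(\theta)=E_\xi\left[\frac{E_\zeta\big[r(\theta)\,K_n^{-\zeta/\sqrt h}(\theta)\big]}{E_\zeta[r(\theta)]}\right],\qquad \hat B_h=\int\hat K_h\,d\hat\rho_n .$$

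The inner ratio is a form of cross-validation. The perturbations $\sqrt h\zeta$ and $-\zeta/\sqrt h$ imitate a training sample and a validation sample of relative size about $h$. Each split is weighted by how strongly its training part favors the particular rule $\theta$.

On its own, that ratio suits a rule fitted to the training part. The outer perturbation accounts for the actual rule having been fitted to all the data.

### 3.3 Initial Properties of the Estimator

Let $\gamma_n(\theta,\theta')$ be the sample covariance, with divisor $n$, of $k_i(\theta)$ and $s_i(\theta)-s_i(\theta')$.

**Lemma 3.1.** *Let Assumption 3.1 hold and let $n\in\mathcal N$.*

*(a) The estimator can be written*
$$\hat K_h(\theta)=K_n(\theta)-\frac\lambda n\,E_\xi\left[\frac{E_\zeta\big[r(\theta)\int\gamma_n(\theta,\theta')r(\theta')\,\pi(d\theta')\big]}{E_\zeta[r(\theta)]}\right].\tag{1}$$
*In particular, $|\hat K_h(\theta)-K_n(\theta)|\le2L_c\beta/\sqrt n$.*

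*(b) The in-sample cost satisfies $nL_c^{-2}E\int(K_n-K)^2d\hat\rho_n\lesssim\beta^2$.*

Part (b) is the known benchmark in mean square form. Formula (1) also makes sense at $h=0$, where it defines the Stein-type covariance correction $\hat B_0$.

The central step of the paper is an inequality for Gaussian sampling error. Let $\Theta$ be finite, let $\rho$ be a positive probability vector, and let $a_\theta,c_\theta\in\mathbb R^d$ have norm at most one. For $G\sim N(0,I_d)$, the variables $\langle a_\theta,G\rangle$ and $\langle c_\theta,G\rangle$ represent the standardized errors in the criterion and the cost. For $t>0$ define
$$P_\theta(z)=\frac{\rho_\theta e^{t\langle a_\theta,z\rangle}}{\sum_\alpha\rho_\alpha e^{t\langle a_\alpha,z\rangle}},\qquad \bar P_\theta(z)=EP_\theta(z+\sqrt hG),$$
$$b_\theta(z)=E\big\langle c_\theta,\nabla\log\bar P_\theta(z+\sqrt{\bar h}G)\big\rangle,\qquad \Psi(t)=E\log\sum_\theta\rho_\theta e^{t\langle a_\theta,G\rangle}.$$
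Here $b_\theta$ is the counterpart of the correction in (1).

**Lemma 3.2.** *The function $\Psi$ is convex and $0\le\Psi'(t)\le\min\{t,\sqrt{2\log|\Theta|}\}$. With $\varsigma^2=h+1/(1-h)$,*
$$E\sum_\theta P_\theta(G)\big(\langle c_\theta,G\rangle-b_\theta(G)\big)^2\le\frac4h+4t\{\Psi'(\varsigma t)-\Psi'(t)\}+4h^2t\,\Psi'(\varsigma t).\tag{2}$$

The right side does not involve the vectors $c_\theta$. The curvature of one convex function, determined by the criterion alone, thus controls the error for every secondary quantity. In our application $t$ is proportional to $n^{-1/2}$, and a bounded monotone derivative can have large increments at only a few sample sizes.

## 4 Minimax Analysis

### 4.1 Upper Bound

Let $\bar\beta=\min\{\beta,\sqrt{\log|\Theta|}\}$, with $\bar\beta=\beta$ when $\Theta$ is infinite.

**Theorem 4.1.** *Let Assumption 3.1 hold, and let $0<\eta\le1$ and $1/N\le h\le1/2$. Then*
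$$\mathcal R(\hat B_h,\hat f^{\,G};Q)\le\frac1{|\mathcal N|}\sum_{n\in\mathcal N}\frac n{L_c^2}E\int(\hat K_h-K)^2d\hat\rho_n\ \lesssim\ \frac1h+\frac{h\beta\bar\beta}\eta+\frac{\beta^5}{\sqrt N}.$$

The choice $h=\sqrt\eta/(2\beta)$ requires no knowledge of $Q$ and makes the first two terms of order $\beta/\sqrt\eta$. By Markov's inequality, the bound divided by $\epsilon$ holds at all but a fraction $\epsilon$ of the sample sizes in $\mathcal N$.

The middle expression shows that the guarantee also covers one rule drawn from $\hat\rho_n$ and applied to everyone. The proof uses only boundedness of the cost score, so it applies equally to welfare or to any other bounded outcome.

### 4.2 Normal Prior

Pellatt's main example takes $f_\theta(x)=1\{\phi(x)^\top\theta>0\}$ with $\theta\in\mathbb R^q$ and a normal prior. His temperature at sample size $N$ is $\lambda=\kappa\sqrt{Nq}/(M_y+uM_c)$. Substituting $\beta=\sqrt q/2$ in Theorem 4.1 gives the following.

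**Corollary 4.1.** *In this setting let $q\ge16$, $N\ge q^4$, $\eta=1$ and $h=2/\sqrt q$. Then $\mathcal R(\hat B_h,\hat f^{\,G};Q)\lesssim\sqrt q$.*

The guaranteed error falls from order $q^{1/2}/\sqrt n$ to $q^{1/4}/\sqrt n$, with no condition on the distribution of the features.

### 4.3 Lower Bounds

The lower bounds already hold in a balanced experiment.

**Assumption 4.1.** $e(x)\equiv\kappa=1/2$ and $uM_c\le M_y$.

Below, $\beta_0$ and $M_0$ are universal constants. Infima are over all estimators, and suprema over $Q$ are over all populations satisfying Assumption 3.1.

**Theorem 4.2.** *Let Assumption 4.1 hold and let $\eta\in[0,1]$.*

*(a) For each $\beta\ge\beta_0$ there is a family with $\log|\Theta|\le\beta^2$ such that, under the uniform prior,*
$$\liminf_{N\to\infty}\ \inf_{\tilde B}\ \sup_Q\ \mathcal R(\tilde B,\hat f^{\,G};Q)\gtrsim\min\{\beta^2,\ \beta/\sqrt\eta\}.$$

*(b) For each $M\ge M_0$ there is a family with $|\Theta|\le M$ such that*
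$$\liminf_{N\to\infty}\ \inf_{\tilde B}\ \sup_Q\ \mathcal R(\tilde B,\hat f^{\,E};Q)\gtrsim\log M .$$

The in-sample cost attains the order in (b), by Hoeffding's inequality and a union bound. Part (a), Lemma 3.1(b) and Theorem 4.1 together determine the minimax risk for Gibbs rules.

**Corollary 4.2.** *Under Assumption 4.1, for $\beta\ge\beta_0$ and $\eta\in[0,1]$, the lower and upper limits as $N\to\infty$ of*
$$\sup_{\mathcal F_\Theta,\,\pi}\ \inf_{\tilde B}\ \sup_Q\ \mathcal R(\tilde B,\hat f^{\,G};Q)$$
*are both within universal constant factors of $\min\{\beta^2,\beta/\sqrt\eta\}$.*

Correction therefore improves the order exactly when the relative uncertainty $\eta$ in the sample size is of larger order than $\beta^{-2}$.

To compare the two rules, take $M$ candidates, the uniform prior and $\beta^2=\log M$. The Gibbs rule's empirical criterion is within $\lambda^{-1}\log M$ of the maximum. Both rules therefore have expected regret at most of order $L_s\sqrt{\log M/n}$ for the criterion $S$. Yet at $\eta=1$ their minimax cost risks are of order $\sqrt{\log M}$ and $\log M$.

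The improvement requires more than the usual correction.

**Proposition 4.1.** *Let Assumption 4.1 hold and let $\beta\ge\beta_0$. There are a finite family with uniform prior and a single population such that, for both $\tilde B_n=\int K_n\,d\hat\rho_n$ and $\tilde B_n=\hat B_0$,*
$$\liminf_{N\to\infty}\ \min_{N\le n\le2N}\ \frac n{L_c^2}E\big(\tilde B_n-K(\hat f_n^{\,G})\big)^2\gtrsim\beta^2 .$$

### 4.4 Rationing to a Budget

Suppose the policy maker has a budget $B>0$ and multiplies all treatment probabilities by a data-dependent factor $\hat\alpha\in[0,1]$. She aims to spend $\min\{B,K(\hat f_n)\}$. Define the spending risk as in Definition 3.1, with error
$$K(\hat\alpha\hat f_n)-\min\{B,K(\hat f_n)\}.$$

**Corollary 4.3.** *(a) For the Gibbs rule and $\hat\alpha=B/\max\{B,\hat B_h\}$, the spending risk obeys the bound of Theorem 4.1.*

*(b) For the EWM rule over the family in Theorem 4.2(b), there is a budget $B>0$ at which the minimax spending risk has lower limit $\gtrsim\log M$ as $N\to\infty$.*

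## 5 Implementation Details

Each perturbed posterior is a reweighting of the fitted one:
$$r^\xi(\theta)\,\pi(d\theta)\propto e^{\lambda(S_n^\xi-S_n)(\theta)}\hat\rho_n(d\theta).$$
It can therefore be approximated from the particles used to compute the rule.

Formula (1) is the convenient one for simulation because its integrand is bounded. Its inner ratio is an expectation under the density proportional to $e^{-|\zeta|^2/2}r(\theta)$. The negative logarithm of this density has Hessian between $I_n$ and $(1+h\beta^2)I_n$, so methods for strongly log-concave sampling apply. Our results treat the expectations as exact and do not bound Monte Carlo error.

## 6 Conclusion

At most sample sizes, the training sample determines the cost of a Gibbs rule polynomially more accurately than its generalization bound suggests. For the empirical welfare maximizer, it does not in the worst case.

The results have several limits. The lower bounds concern least favorable families as $N\to\infty$, so the normal prior may permit faster rates. The upper bound reaches its optimal order once $N\gtrsim\beta^8$, a requirement we do not claim is sharp. We have not determined the minimax risk over $M$ rules at finite $\beta$ much larger than $\sqrt{\log M}$. Majority vote rules and prices selected from a continuum are not covered.

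## Appendix A: Proofs

We divide net scores by $L_s$ and cost scores by $L_c$, and rescale $\lambda$ accordingly. Thus $|s_i|,|k_i|\le1$ and $\lambda=\beta\sqrt N$. The standard normal density is $\varphi$.

### A.1 Preliminaries

We use four standard facts.

**(F1)** The convolution of a log-concave function with a Gaussian density is log-concave (Prékopa, 1973).

**(F2)** If $0\preceq\nabla^2F\preceq I/h$ on $\mathbb R^d$, then
$$\tfrac h2|\nabla F(z')-\nabla F(z)|^2\le F(z')-F(z)-\langle\nabla F(z),z'-z\rangle$$
(Nesterov, 2004, Theorem 2.1.5).

**(F3)** Let $g_\tau\sim N(0,(1-\tau)\Sigma_0+\tau\Sigma_1)$, and let $F$ have bounded continuous derivatives up to order two. Gaussian integration by parts gives
$$\frac d{d\tau}EF(g_\tau)=\frac12\sum_{\alpha,\alpha'}(\Sigma_1-\Sigma_0)_{\alpha\alpha'}E\,\partial_\alpha\partial_{\alpha'}F(g_\tau).$$

**(F4)** If $\mathcal L\ge0$, $E\mathcal L=1$ and $Ee^{Z^2/a}\le2$ for some $a>0$, then
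$$E[\mathcal LZ^2]\le a(1+\log E\mathcal L^2).$$
This follows from the Donsker–Varadhan inequality $E[\mathcal LF]\le E[\mathcal L\log\mathcal L]+\log Ee^F$ and Jensen's inequality $E[\mathcal L\log\mathcal L]\le\log E\mathcal L^2$.

For finite $\Theta$, a positive probability vector $\rho$ and $y\in\mathbb R^\Theta$, write
$$\ell_\theta(y)=\frac{e^{ty_\theta}}{\sum_\alpha\rho_\alpha e^{ty_\alpha}},\qquad p_\theta(y)=\rho_\theta\ell_\theta(y).$$

**Lemma A.1.** *Let $y,w$ be random vectors, arbitrarily dependent. Suppose each of their coordinates $Z$ satisfies $Ee^{aZ}\le e^{2a^2}$ for all real $a$.*

*(a) For every integer $j$, $\sum_\theta\rho_\theta E\ell_\theta(y)^j\le e^{8j^2t^2}$.*

*(b) $E\sum_\theta p_\theta(y)w_\theta^2\lesssim1+t^2$.*

**Proof.** The map $x\mapsto x^{-j}$ is convex on $(0,\infty)$, so $\ell_\theta(y)^j\le\sum_\alpha\rho_\alpha e^{jt(y_\theta-y_\alpha)}$. Cauchy–Schwarz gives (a).

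For (b), draw $\vartheta\sim\rho$ independently and apply (F4) with $\mathcal L=\ell_\vartheta(y)$ and $Z=w_\vartheta$. The moment assumption gives $Ee^{Z^2/16}\le\sqrt2$. ∎

**Lemma A.2.** *(a) If $G\sim N(0,1)$, $z>0$, $2z\le s\le8z$ and $v\in\mathbb R$, then*
$$E\min\{1,e^{v+s(G-z)}\}\le\frac{2\varphi(z)}z\max\{e^{v/2},e^{v/8}\}.$$

*(b) Let $A_k$ be independent with $\sum_kE\min\{1,e^{A_k}\}\le1/80$. For each $k$, the event $\sum_{k'\ne k}e^{A_{k'}}\le1/40$ is independent of $A_k$ and has probability at least $1/2$.*

**Proof.** For (a), use $\varphi(z+x)\le\varphi(z)e^{-zx}$ and
$$\int\min\{1,e^{v+sx}\}e^{-zx}dx=e^{vz/s}\Big(\frac1z+\frac1{s-z}\Big).$$
For (b), apply Markov's inequality to the sum of the truncated terms. When that sum is at most $1/40$, no term is truncated. ∎

### A.2 Proofs for Section 3

**Proof of Lemma 3.1.** (a) Write $\tilde s_i=s_i-S_n$. Then
$$\frac{\partial r(\theta)}{\partial\zeta_i}=\frac{\lambda\sqrt h}n\,r(\theta)\Big(\tilde s_i(\theta)-\int\tilde s_i\,r\,d\pi\Big).$$
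Substituting $E_\zeta[\zeta_ir]=E_\zeta[\partial r/\partial\zeta_i]$ in Definition 3.2 gives (1). The bound follows from $|\gamma_n|\le2$.

*Reduction to finite $\Theta$.* For (b) and for Theorem 4.1 it suffices to treat finitely supported priors. To see this, replace $\pi$ by the empirical measure of $m$ independent draws from it.

For a fixed sample, $K_n(\theta)$ and $\hat K_h(\theta)$ depend on $\theta$ only through the pattern $(f_\theta(X_i))_{i\le n}$. The estimator depends on the prior only through the finitely many pattern masses. By (1) and dominated convergence, this dependence is continuous for every pattern of positive mass.

The strong law now shows that $\int(\hat K_h-K)^2d\hat\rho_n$ and $\int(K_n-K)^2d\hat\rho_n$ converge almost surely to their values under $\pi$. Both are bounded uniformly in $m$, so their expectations converge.

(b) For finite $\Theta$, put
$$\rho_\theta\propto\pi_\theta e^{\lambda S(\theta)},\qquad t=\lambda/\sqrt n\le\beta,\qquad v=\sqrt n(S_n-S),\qquad w=\sqrt n(K_n-K).\tag{3}$$
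Then $\hat\rho_n=p(v)$. Hoeffding's lemma gives $Ee^{av_\theta},Ee^{aw_\theta}\le e^{a^2/2}$, so Lemma A.1(b) applies. ∎

**Proof of Lemma 3.2.** Let $\Lambda(z)=\log\sum_\theta\rho_\theta e^{t\langle a_\theta,z\rangle}$. Convexity of $\Psi$ follows from that of log-sum-exp. With $\bar a=\sum_\theta P_\theta(G)a_\theta$, integration by parts gives
$$\Psi'(t)=E\langle\bar a,G\rangle=t\,E\Big[\sum_\theta P_\theta(G)|a_\theta|^2-|\bar a|^2\Big]\in[0,t].$$
Also $E\langle\bar a,G\rangle\le E\max_\theta\langle a_\theta,G\rangle\le\sqrt{2\log|\Theta|}$.

*Step 1: a coupling.* Let $G_1,G_2$ be independent standard normal vectors, and define
$$G=\sqrt{1-h}\,G_1+\sqrt h\,G_2,\qquad G_3=\sqrt h\,G_1-\sqrt{1-h}\,G_2,$$
$$U=\sqrt{1-h}\,G_1,\qquad V=G_1/\sqrt{1-h}=G+\sqrt{\bar h}\,G_3 .$$
Given these vectors, draw $\vartheta$ from $P(G)$. Then $G_3$ is independent of $(G,\vartheta)$, so
$$\langle c_\vartheta,G\rangle-b_\vartheta(G)=E\big[\langle c_\vartheta,V-\nabla\log\bar P_\vartheta(V)\rangle\mid G,\vartheta\big].$$
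By Jensen's inequality, the left side of (2) is at most
$$2E\langle c_\vartheta,V-\nabla\log\bar P_\vartheta(U)\rangle^2+2E\big|\nabla\log\bar P_\vartheta(V)-\nabla\log\bar P_\vartheta(U)\big|^2.\tag{4}$$

*Step 2: the first term.* Given $G_1$, the law of $\vartheta$ is $\bar P(U)$. Integration by parts gives $E[G_2\mid G_1,\vartheta]=\sqrt h\,\nabla\log\bar P_\vartheta(U)$. Hence
$$V-\nabla\log\bar P_\vartheta(U)=\frac{E[G_3\mid G_1,\vartheta]}{\sqrt{h(1-h)}} .$$
Since $E\langle c_\vartheta,G_3\rangle^2\le1$, the first term of (4) is at most $2/\{h(1-h)\}\le4/h$.

*Step 3: the second term.* Each $P_\theta$ is log-concave, so $\bar P_\theta$ is log-concave by (F1). Differentiating the Gaussian kernel twice gives
$$\nabla^2\log\bar P_\theta(z)=h^{-1}\{\operatorname{Cov}(G_2\mid U=z,\vartheta=\theta)-I\}\succeq-I/h .$$
Thus (F2) applies to $-\log\bar P_\theta$ and yields
$$\frac h2\big|\nabla\log\bar P_\theta(V)-\nabla\log\bar P_\theta(U)\big|^2\le\log\frac{\bar P_\theta(U)}{\bar P_\theta(V)}+\langle\nabla\log\bar P_\theta(U),V-U\rangle .$$

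Both $U$ and $V$ are functions of $G_1$. Condition on $G_1$ and average over $\theta\sim\bar P(U)$. The inner product disappears because $\sum_\theta\nabla\bar P_\theta=0$. The second term of (4) is therefore at most
$$\frac4h\,E\,D_{\rm KL}\big(\bar P(U),\bar P(V)\big).$$

Let $G'=V+\sqrt hG_2\sim N(0,\varsigma^2I)$, and recall that $G=U+\sqrt hG_2$. Joint convexity of the Kullback–Leibler divergence gives
$$E\,D_{\rm KL}(\bar P(U),\bar P(V))\le E\,D_{\rm KL}(P(G),P(G'))=E\big[\Lambda(G')-\Lambda(G)-\langle\nabla\Lambda(G),G'-G\rangle\big].$$
We have $G'-G=hG_1/\sqrt{1-h}$, so $E[G'-G\mid G]=hG$. The last expression is then
$$\Psi(\varsigma t)-\Psi(t)-ht\Psi'(t).$$

Finally, $\varsigma^2=(1+h)^2+h^3/(1-h)$ implies $\varsigma-1\le h+h^3$. By convexity, $\Psi(\varsigma t)-\Psi(t)\le(h+h^3)t\Psi'(\varsigma t)$, which proves (2). ∎

### A.3 Proofs for Section 4

#### A.3.1 Proof of Theorem 4.1

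The first inequality is Jensen's. For the second, take $\Theta$ finite, fix $n\in\mathcal N$ and use the notation (3).

Let $\Gamma$ and $\hat\Gamma$ be the population and sample covariance matrices of $(s_i(\theta),k_i(\theta))_{\theta\in\Theta}$. Their entries are bounded by one, and superscripts denote their blocks. Let $g,g'$ be independent $N(0,\Gamma^{ss})$ vectors and $y=v+\sqrt{\bar h}g+\sqrt hg'$. Define
$$F_\theta(y)=p_\theta(y)\sum_\alpha p_\alpha(y)(\Gamma^{ks}_{\theta\theta}-\Gamma^{ks}_{\theta\alpha}),\qquad b_\theta(v;\Gamma)=t\,E_g\frac{E_{g'}F_\theta(y)}{E_{g'}p_\theta(y)}.\tag{5}$$
By (1), the $n$th summand in the theorem is
$$\mathcal E_n=E\sum_\theta p_\theta(v)\big(w_\theta-b_\theta(v;\hat\Gamma)\big)^2 .$$

If $\sqrt n\le60\beta^3$, Lemma 3.1 gives $\mathcal E_n\lesssim\beta^2\lesssim\beta^5/\sqrt n$. In Steps 1 and 2 we therefore assume $\sqrt n>60\beta^3$.

*Step 1: replacing $\hat\Gamma$ by $\Gamma$.* Put $\Xi=\hat\Gamma-\Gamma$ and $\Gamma_\tau=\Gamma+\tau\Xi$ for $\tau\in[0,1]$. Fix the sample and $\theta$, and use $\Gamma_\tau$ in (5). Let $m_\alpha(y)=1\{\alpha=\theta\}+p_\alpha(y)$.

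The identity $\partial_\alpha p_\nu=tp_\nu(1\{\alpha=\nu\}-p_\alpha)$ shows that both $F=p_\theta$ and $F=F_\theta$ satisfy
$$|F|\lesssim p_\theta,\qquad|\partial_\alpha F|\lesssim tp_\theta m_\alpha,\qquad|\partial_\alpha\partial_{\alpha'}F|\lesssim t^2p_\theta\big(m_\alpha m_{\alpha'}+1\{\alpha=\alpha'\}m_\alpha\big).$$
Write $\langle\cdot\rangle=E_{g'}[p_\theta(y)\,\cdot\,]/E_{g'}p_\theta(y)$. By the quotient rule, the second derivatives in $g$ of the ratio in (5) are $\lesssim t^2\mathcal M_{\alpha\alpha'}$ in absolute value, where
$$\mathcal M_{\alpha\alpha'}=\langle m_\alpha m_{\alpha'}\rangle+\langle m_\alpha\rangle\langle m_{\alpha'}\rangle+1\{\alpha=\alpha'\}\langle m_\alpha\rangle .$$

The parameter $\tau$ enters through the coefficients of $F_\theta$, the law of $g'$ and the law of $g$. Applying (F3) to the last two gives
$$|\partial_\tau b_\theta(v;\Gamma_\tau)|\lesssim t\,E_g\sum_\alpha\langle m_\alpha\rangle|\Xi^{ks}_{\theta\alpha}|+t^3E_g\sum_{\alpha,\alpha'}\mathcal M_{\alpha\alpha'}|\Xi^{ss}_{\alpha\alpha'}|.\tag{6}$$

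We read these sums as expectations. Given the sample, draw $\vartheta_0\sim p(v)$ and $g$ independently. Next draw $y,y'$ independently from the law $\langle\cdot\rangle$ with $\theta=\vartheta_0$. Then draw $\vartheta_1,\vartheta_2\sim p(y)$ and $\vartheta_3\sim p(y')$ independently. Write $\tilde E$ for the overall expectation.

Let $Z$ be the largest absolute entry of $\Xi$ indexed by $\vartheta_0,\dots,\vartheta_3$. By (6) and Jensen's inequality,
$$E\sum_\theta p_\theta(v)|\partial_\tau b_\theta|^2\lesssim\beta^6\,\tilde EZ^2 .$$

Consider the reference law in which $y,y'$ are not reweighted and the four indices are drawn from $\rho$ independently of everything else. Relative to it, the law above has density
$$\mathcal L=\ell_{\vartheta_0}(v)\,\frac{\ell_{\vartheta_0}(y)\,\ell_{\vartheta_0}(y')}{\{E_{g'}\ell_{\vartheta_0}(y)\}^2}\,\ell_{\vartheta_1}(y)\,\ell_{\vartheta_2}(y)\,\ell_{\vartheta_3}(y').$$
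Under the reference law, $v,y,y'$ satisfy the hypothesis of Lemma A.1, because $(1+\bar h+h)/2\le2$. Apply Hölder's inequality to the eight factors, Jensen's inequality to the two in the denominator, and Lemma A.1(a) with $j=\pm16$. This gives $\log E\mathcal L^2\lesssim\beta^2$.

Each entry of $\Xi$ is bounded by the sum of the absolute deviations of three averages of variables in $[-1,1]$. Only a bounded number of entries enter $Z$, and under the reference law they are chosen independently of the sample. Hoeffding's inequality gives $Ee^{Z^2/a}\le2$ for some $a\lesssim1/n$.

By (F4), $\tilde EZ^2\lesssim\beta^2/n$. Integrating over $\tau$ yields
$$E\sum_\theta p_\theta(v)\big(b_\theta(v;\hat\Gamma)-b_\theta(v;\Gamma)\big)^2\lesssim\beta^8/n\le\beta^5/\sqrt n.\tag{7}$$

*Step 2: Gaussian approximation.* Hold $t$ and $\Gamma$ fixed and define
$$\Phi(v,w)=\sum_\theta p_\theta(v)\big(w_\theta-b_\theta(v;\Gamma)\big)^2 .$$
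Let $\psi_i=(s_i-S,k_i-K)$, $i\ge1$, be an i.i.d. sequence, and put $\Pi_m=m^{-1/2}\sum_{i\le m}\psi_i$. We compare $\Pi_m$ with $\Pi_{2m}$ for $m\ge n$. This keeps every increment bounded, whatever the size of $\Theta$.

Let $x=(x^s,x^k)$ satisfy $\|x\|_\infty\le3/\sqrt m$. Let $z\in\mathbb C$ satisfy $|z|\le R:=\sqrt m/(30\beta)$, and note that $R\ge2$. Since $|tzx^s_\theta|\le1/10$, every real $y$ satisfies
$$\left|\frac{p_\theta(y+zx^s)}{p_\theta(y)}-1\right|=\left|\frac{e^{tzx^s_\theta}}{\sum_\alpha p_\alpha(y)e^{tzx^s_\alpha}}-1\right|\le\frac14 .$$
By (5), $z\mapsto b_\theta(v+zx^s;\Gamma)$ is holomorphic on this disc and bounded by $5\beta$. Hence $\Phi((v,w)+zx)$ is holomorphic, with modulus $\lesssim\beta^2+\sum_\theta p_\theta(v)w_\theta^2$.

By Cauchy's estimates, $\Phi((v,w)+x)$ differs from its second-order Taylor polynomial at $(v,w)$ by at most a constant times
$$R^{-3}\Big(\beta^2+\sum_\theta p_\theta(v)w_\theta^2\Big).\tag{8}$$

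Now replace the increments $\psi_i/\sqrt m$ one at a time by independent increments $(\psi_i'+\psi_i'')/\sqrt{2m}$. Both kinds have sup norm at most $3/\sqrt m$. They have the same mean and covariance, so the Taylor polynomials at the sum of the other increments cancel in expectation.

By Hoeffding's lemma, that sum satisfies the hypothesis of Lemma A.1. The expectation of (8) is thus $\lesssim\beta^5m^{-3/2}$, and
$$|E\Phi(\Pi_m)-E\Phi(\Pi_{2m})|\lesssim\beta^5/\sqrt m .$$

Sum over $m=n,2n,4n,\dots$. The function $\Phi$ is continuous with at most quadratic growth, and the $\Pi_m$ have bounded fourth moments. The central limit theorem therefore gives
$$E\Phi(\Pi_n)-E\Phi(\Pi_\infty)\lesssim\beta^5/\sqrt n,\qquad\Pi_\infty\sim N(0,\Gamma).\tag{9}$$

*Step 3: averaging over $n$.* Choose vectors $a_\theta,c_\theta$ with Gram matrix $\Gamma$. Differentiating $\bar P_\theta$ shows that the correction in Lemma 3.2 coincides with (5). Thus $E\Phi(\Pi_\infty)$ is the left side of (2) at $t_n=\lambda/\sqrt n$.

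We have $\varsigma^2\le1+3h<4$ and $\Psi'(2\beta)\le2\bar\beta$. Combining (2), (7) and (9), for every $n\in\mathcal N$,
$$\mathcal E_n\lesssim\frac1h+\beta\int_{t_n}^{\varsigma t_n}\Psi''(x)\,dx+h^2\beta\bar\beta+\frac{\beta^5}{\sqrt N}.$$

Neither $\rho$ nor $\Gamma$ depends on $n$, so neither does $\Psi$. A point $x$ lies in $[t_n,\varsigma t_n]$ exactly when $\lambda^2/x^2\le n\le\varsigma^2\lambda^2/x^2$. This holds for at most $1+6hN\le7hN$ integers $n\le2N$. Therefore
$$\sum_{n\in\mathcal N}\int_{t_n}^{\varsigma t_n}\Psi''\le7hN\,\Psi'(2\beta)\le14hN\bar\beta .$$
Dividing by $|\mathcal N|\ge\eta N$ completes the proof. ∎

#### A.3.2 Proof of Theorem 4.2

We first bound a Bayes risk in a Gaussian problem with noise level $\sigma$, and then embed that problem in the treatment model with $\sigma=\sqrt{N/n}$.

The candidates are arranged in blocks. In block $j$, the cost of the leading candidate is hard to estimate when $\sigma$ is near a value $\sigma_j$. Additional pure-noise coordinates steer the fitted rule toward the block that is hard at the actual noise level.

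*Step 1: the blocks.* Let $c_0\le1/160$ be a small universal constant, and let $\Delta$ exceed a sufficiently large universal constant. Put
$$J=\lfloor\eta\Delta^2/2\rfloor,\qquad\sigma_j=1-j/\Delta^2\quad(0\le j\le J),\qquad I=\lfloor c_0\Delta/\varphi(2\Delta)\rfloor .$$
For $\sigma\in[1-\eta/2,1]$ let $\tau=(1-\sigma)\Delta^2$ and $j^*=\lfloor\tau\rfloor\le J$.

For $i\le I$ let $\mu_{ji}=\sigma_j\nu_{ji}$. The $\nu_{ji}\in\{0,\Delta\}$ are independent with
$$\Pr(\nu_{ji}=\Delta)/\Pr(\nu_{ji}=0)=\varphi(2\Delta)/\varphi(\Delta).$$
This prior does not depend on $\sigma$. We observe
$$T_{ji}=\mu_{ji}+\sigma G_{ji}\quad(i\le I),\qquad T'_{jl}=\sigma G'_{jl}\quad(l\le I_j'),$$
with independent standard normal noises. Rules are triples $(j,l,i)$. Such a rule has cost $\mu_{ji}$ and score
$$H(j,l,i)=8\Delta T_{ji}+d_jT'_{jl}+o_j.\tag{10}$$
The constants $I_j',d_j,o_j$ are chosen below and do not depend on $\sigma$.

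The Gibbs rule uses weights proportional to $e^H$, and EWM maximizes $H$. Let $\omega_{ji}$ be the total weight on the triples $(j,\cdot,i)$. The $\mu_{ji}$ are independent given the data, so the Bayes risk for the fitted cost $\sum\omega_{ji}\mu_{ji}$ is
$$E\sum_{j,i}\omega_{ji}^2\operatorname{Var}(\mu_{ji}\mid T_{ji}).\tag{11}$$

With $z=2\Delta-\nu_{ji}\in\{\Delta,2\Delta\}$, define
$$A_{ji}=8\Delta(T_{ji}-2\Delta\sigma_j)=8\Delta\sigma(G_{ji}-z)+\frac{8z}\Delta(j-\tau),\qquad\tilde A_{ji}=A_{ji}-\frac{(j-\tau)^2}4 .$$
For both values of $\nu$, the product $\Pr(\nu_{ji}=\nu)\varphi(2\Delta-\nu)$ lies in $[\varphi(2\Delta)/2,\varphi(2\Delta)]$.

Apply Lemma A.2(a) with $s=8\Delta\sigma$ and $v=16|j-\tau|-(j-\tau)^2/4$. The resulting series in $j$ is bounded uniformly in $\tau$, so
$$\sum_{j,i}E\min\{1,e^{\tilde A_{ji}}\}\lesssim c_0 .$$
Choose $c_0$ small enough that the left side is at most $1/80$. Define the disjoint events
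$$\mathcal A_i=\Big\{0\le A_{j^*i}\le1,\ \sum_{(j,i')\ne(j^*,i)}e^{\tilde A_{ji'}}\le\tfrac1{40}\Big\}.$$

When $A_{j^*i}\in[0,1]$, we have $|G_{j^*i}-z|\le17/(4\Delta)$ for either value of $\nu$. The joint density of $(A_{j^*i},\nu_{j^*i})$ is therefore $\gtrsim\varphi(2\Delta)/\Delta$ throughout $[0,1]\times\{0,\Delta\}$. The two possible costs differ by at least $\Delta/2$, so
$$E\big[1\{0\le A_{j^*i}\le1\}\operatorname{Var}(\mu_{j^*i}\mid T_{j^*i})\big]\gtrsim\Delta\varphi(2\Delta).$$
By Lemma A.2(b) and the definition of $I$,
$$\sum_iE\big[1_{\mathcal A_i}\operatorname{Var}(\mu_{j^*i}\mid T_{j^*i})\big]\gtrsim\Delta^2.\tag{12}$$

*Step 2: steering the Gibbs rule.* Take $m=\beta/120$ and $\Delta^2=\min\{m^2,m/\sqrt\eta\}$. Then $\Delta$ is large when $\beta\ge\beta_0$. Set
$$m_j=m+\frac{(J-j)\Delta^2}{8m},\qquad I_j'=\lfloor c_0m_j/\varphi(m_j)\rfloor,$$
$$d_j=8m,\qquad o_j=j\Delta^2-\frac{j^2}2-16\Delta^2\sigma_j .$$
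Since $\eta\Delta^4\le m^2$, we have $m\le m_j\le2m$. The number of rules is at most $e^{7m^2}\le e^{\beta^2}$.

Up to a term common to all rules, (10) equals $\tilde A_{ji}+A'_{jl}$, where
$$A'_{jl}=8m\sigma(G'_{jl}-m_j)-(j-\tau)^2/4 .$$
Lemma A.2(a) gives $\sum_{j,l}E\min\{1,e^{A'_{jl}}\}\le1/80$ if $c_0$ is small enough.

Let $\mathcal B$ be the event that some $l$ has $G'_{j^*l}\ge m_{j^*}$ while all the other terms $e^{A'_{jl'}}$ sum to at most $1/40$. The events for different $l$ are disjoint. By Lemma A.2(b) and Mills' ratio,
$$\Pr(\mathcal B)\ge\tfrac12I'_{j^*}\Pr(G'_{j^*1}\ge m_{j^*})\gtrsim1 .$$

The total weight of all triples is at most $(\sum e^{\tilde A_{ji}})(\sum e^{A'_{jl}})$. On $\mathcal A_i\cap\mathcal B$ we therefore have
$$\omega_{j^*i}\ge(1+e^{1/4}/40)^{-2}\ge1/2 .$$
The event $\mathcal B$ is independent of $(\mu,T)$. By (12), the Bayes risk (11) is $\gtrsim\Delta^2\gtrsim\min\{\beta^2,\beta/\sqrt\eta\}$ at every $\sigma$.

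*Step 3: steering the EWM rule.* Take $\Delta^2=(\log M)/7$ and $I'_j=\lfloor c_0\Delta/\varphi(\Delta)\rfloor$. There are at most $M$ rules. For a large number $R$, choose $d_j$ and $o_j$ so that
$$H(j,l,i)=A_{ji}+R^{J+1-j}A'_{jl},\qquad A'_{jl}=\Delta(T'_{jl}-\sigma_j\Delta)=\Delta\sigma(G'_{jl}-\Delta)+j-\tau .$$

Now let $\mathcal B$ be the event that $A'_{jl}<0$ for all $j<j^*$ and all $l$, and that $\max_lA'_{j^*l}\ge1$. The first condition fails with probability at most $c_0\sum_{k\ge1}e^{-k}<1/2$. The second is independent of the first, and it holds whenever some $G'_{j^*l}\ge\Delta+4/\Delta$. Thus $\Pr(\mathcal B)\gtrsim1$.

Let $\mathcal C$ be the event that all $|A_{ji}|$ and $|A'_{jl}|$ are at most $R/4$. On $\mathcal B\cap\mathcal C$, the best score in block $j^*$ is at least $\frac34R^{J+1-j^*}$. Every score in another block is at most $\frac12R^{J+1-j^*}$. On $\mathcal A_i$, the index $i$ maximizes $A_{j^*i}$. Hence $\omega_{j^*i}=1$ on $\mathcal A_i\cap\mathcal B\cap\mathcal C$.

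By (12), independence of $\mathcal B$ and disjointness of the $\mathcal A_i$, the risk (11) is at least $\{c_1-\Pr(\mathcal C^c)\}\Delta^2$ for a universal $c_1>0$. Fix $R$, depending on $\Delta$, so that $\Pr(\mathcal C^c)\le c_1/2$ for all $\sigma$. The Bayes risk is then $\gtrsim\log M$ at every $\sigma$.

*Step 4: embedding in the treatment model.* Under Assumption 4.1, any law of $(X,\delta_s,\delta_c)$ with normalized scores $|\delta_s|\le1/4$ and $|\delta_c|\le1/2$ comes from an admissible population. In the original units, take potential outcomes and costs
$$Y(1)=-Y(0)=(\delta_s+u\delta_c)/2,\qquad C(1)=-C(0)=\delta_c/2 .$$
An observation is then equivalent to $(X,\delta_s,\delta_c)$ together with an independent fair coin $D$.

Let $X$ fall in one of three strata, each with probability $1/3$.

1. In the first stratum, $X$ consists of independent fair signs $\chi_{ji}$. Rule $(j,l,i)$ treats when $\chi_{ji}=1$. A sign $\varepsilon$ has conditional mean $\sqrt{3/N}\sum\mu_{ji}\chi_{ji}$. The scores are $\delta_c=\varepsilon/2$ and $\delta_s=16\sqrt3\,\Delta\varepsilon/\beta$.

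2. In the second stratum, $\delta_c=0$ and $\varepsilon$ is an independent fair sign. For part (a), $X$ consists of independent fair signs $\chi'_{jl}$, the rule treats when $\chi'_{jl}=1$, and $\delta_s=16\sqrt3\,m\varepsilon/\beta$. For part (b), $X$ is uniform on the $I'=\sum_jI'_j$ cells $(j,l)$, each rule treats its own cell, and $\delta_s=\sqrt{3I'}\,d_j\varepsilon/\beta$ on cell $(j,l)$.

3. In the third stratum, $X$ is uniform on $\{0,\dots,J\}$, and the rules of block $j$ treat cell $j$. On that cell $\delta_c=1/2$ and $\delta_s=3(J+1)o_j/\lambda$.

For large $N$ these are valid laws with scores in the required ranges. In part (a) this follows from $\Delta\le m=\beta/120$. In part (b), EWM does not depend on $\lambda$, so $\beta$ is an auxiliary constant that we may take as large as needed. The costs are
$$K(j,l,i)=\bar K+\frac{\mu_{ji}}{4\sqrt{3N}},\qquad\bar K=\frac1{6(J+1)}.\tag{13}$$

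Let $\hat T_{ji}$ be $\sqrt{3N}/n$ times the sum of $\varepsilon\chi_{ji}$ over the first stratum. In part (a), define $\hat T'_{jl}$ in the same way from the second stratum. In part (b), let it be $\sqrt{3I'N}/n$ times the sum of $\varepsilon$ over cell $(j,l)$.

Consider any sequence with $N\to\infty$, $n\in\mathcal N$ and $\sqrt{N/n}\to\sigma$. Necessarily $\sigma\in[1-\eta/2,1]$. Under each of the finitely many values of $\mu$, the following hold.

- By the central limit theorem, $(\hat T,\hat T')$ converges in law to $(T,T')$.
- Up to a common term and an $o_p(1)$ error, $\lambda S_n$ equals (10) evaluated at $(\hat T,\hat T')$.
- By expanding the logarithm, the log likelihood ratio of any value $\mu'$ against zero is $\sigma^{-2}(\langle\mu',\hat T\rangle-|\mu'|^2/2)+o_p(1)$.

The limiting scores have no ties almost surely. Hence the weights $\omega$ and the posterior law of $\mu$ converge jointly in distribution to their Gaussian counterparts. The posterior variance of $\sum\omega_{ji}\mu_{ji}$ is a bounded continuous function of these. By (13), $48N$ times the Bayes risk for the fitted cost converges to (11).

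By compactness of $[1-\eta/2,1]$, for all large $N$ the Bayes risk is $\gtrsim\Delta^2/N$ at every $n\in\mathcal N$. The same prior over populations serves all these sample sizes. The supremum of $\mathcal R$ over $Q$ is at least its prior average, which proves both parts. ∎

#### A.3.3 Proof of Proposition 4.1

Use the first stratum above with $\mu=0$, $m=\beta/120$ and $I=\lfloor c_0m/\varphi(m)\rfloor$ rules indexed by $i$. Take $\delta_s=8\sqrt3\,m\varepsilon/\beta$ there, and set all scores to zero in the other strata.

Along a sequence with $\sqrt{N/n}\to\sigma$, the Gibbs weights converge in law to $\omega_i\propto e^{sG_i}$, where $s=4m\sigma\in[2m,4m]$. Also, in probability,
$$\lambda n^{-1/2}\gamma_n(i,i')\to\frac{s}{4\sqrt3}\,1\{i\ne i'\}.$$
The two estimation errors, multiplied by $4\sqrt{3n}$, therefore converge in law to
$$G_0+\sum_i\omega_iG_i\qquad\text{and}\qquad G_0+\sum_i\omega_iG_i-s\Big(1-\sum_i\omega_i^2\Big),$$
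where $G_0,G_1,\dots,G_I$ are independent standard normals.

As in Step 2 above, Lemma A.2 gives an event of probability $\gtrsim1$ on which $G_0\ge0$ and some $G_i\ge m$ has weight at least $40/41$. On this event $s(1-\sum\omega_i^2)\le m/4$. The entropy of $\omega$ is at most $\log I\le m^2$, so
$$\sum_i\omega_iG_i\ge\max_iG_i-s^{-1}\log I\ge m/2 .$$
Both limits are thus at least $m/4$ with probability $\gtrsim1$. Fatou's lemma and compactness in $\sigma$ give the claim. ∎

#### A.3.4 Proof of Corollary 4.3

Write $K$ for the cost of the fitted rule.

(a) It suffices to show that $|\hat\alpha K-\min\{B,K\}|\le|\hat B_h-K|$. If $\hat B_h\le B$, the left side is $(K-B)_+\le|\hat B_h-K|$. If $\hat B_h>B$, there are three cases.

- For $K\ge B$, the left side equals $(B/\hat B_h)|K-\hat B_h|$.
- For $0\le K<B$, it is at most $\hat B_h-B$.
- For $K<0$, it is at most $|K|$.

Each of these is at most $|\hat B_h-K|$.

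(b) Use the prior in the proof of Theorem 4.2(b), and take $B=\bar K/2$. By (13), $B<K\le3\bar K/2$ for large $N$. If $\hat\alpha\ge1/4$, the posterior expectation of $(\hat\alpha K-B)^2$ is at least $1/16$ of the posterior variance of $K$. If $\hat\alpha<1/4$, it is at least $\bar K^2/64$, which exceeds that variance for large $N$. The Bayes risk bound already proved completes the argument. ∎

## References

Andrews, I., Kitagawa, T., and McCloskey, A. (2024). Inference on winners. *Quarterly Journal of Economics*, 139.

Bakshi, S., Gao, L., Gao, Z., and Panigrahi, S. (2026). Flexible inference for winners with conditional validity. arXiv:2607.18545.

Berman, R., Zhang, W. W., and Zhao, H. (2026). Valuing winners: When and how to correct for selection bias in randomized experiments. arXiv:2605.18887.

Bousquet, O., Klochkov, Y., and Zhivotovskiy, N. (2020). Sharper bounds for uniformly stable algorithms. *Conference on Learning Theory*.

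Chatterjee, S. (2006). A generalization of the Lindeberg principle. *Annals of Probability*, 34.

Cohen, A. and Sackrowitz, H. B. (1989). Two stage conditionally unbiased estimators of the selected mean. *Statistics & Probability Letters*, 8.

Derrida, B. (1981). Random-energy model: An exactly solvable model of disordered systems. *Physical Review B*, 24.

Ghirlanda, S. and Guerra, F. (1998). General properties of overlap probability distributions in disordered spin systems. Towards Parisi ultrametricity. *Journal of Physics A*, 31.

Gupta, V., Huang, M., and Rusmevichientong, P. (2024). Debiasing in-sample policy performance for small-data, large-scale optimization. *Operations Research*, 72.

Kitagawa, T. and Tetenov, A. (2018). Who should be treated? Empirical welfare maximization methods for treatment choice. *Econometrica*, 86.

Lee, Y. T., Shen, R., and Tian, K. (2021). Structured logconcave sampling with a restricted Gaussian oracle. *Conference on Learning Theory*.

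Lever, G., Laviolette, F., and Shawe-Taylor, J. (2010). Distribution-dependent PAC-Bayes priors. *Algorithmic Learning Theory*.

Nachum, I., Urbanke, R., and Weinberger, T. (2025). The structure of cross-validation error: Stability, covariance, and minimax limits. arXiv:2511.03554.

Nesterov, Y. (2004). *Introductory Lectures on Convex Optimization*. Kluwer.

Panigrahi, S. and Taylor, J. (2023). Approximate selective inference via maximum likelihood. *Journal of the American Statistical Association*, 118.

Pellatt, D. F. (2022). PAC-Bayesian treatment allocation under budget constraints. arXiv:2212.09007.

Prékopa, A. (1973). On logarithmic concave measures and functions. *Acta Scientiarum Mathematicarum*, 34.

Russo, D. and Zou, J. (2016). Controlling bias in adaptive data analysis using information theory. *Artificial Intelligence and Statistics*.

Sackrowitz, H. and Samuel-Cahn, E. (1986). Evaluating the chosen population: A Bayes and minimax approach. *IMS Lecture Notes–Monograph Series*, 8.

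Stein, C. M. (1981). Estimation of the mean of a multivariate normal distribution. *Annals of Statistics*, 9.

Sun, L. (2021). Empirical welfare maximization with constraints. arXiv:2103.15298.

Tian, X. and Taylor, J. (2018). Selective inference with a randomized response. *Annals of Statistics*, 46.

Watanabe, S. (2010). Asymptotic equivalence of Bayes cross validation and widely applicable information criterion in singular learning theory. *Journal of Machine Learning Research*, 11.

Zrnic, T. and Fithian, W. (2024). A flexible defense against the winner's curse. arXiv:2411.18569.

Zrnic, T. and Jordan, M. I. (2023). Post-selection inference via algorithmic stability. *Annals of Statistics*, 51.
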